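# The Price of Consensus in PATE: A Resistance Law for Private Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) labels public data by a private vote among teacher models. Its confident aggregators answer when the teachers agree and abstain when they do not, at a cost that depends on the histogram of plurality vote counts. We determine, for every such histogram, the least privacy cost that any aggregator can achieve, up to universal constants.

The cost is governed by an electrical resistance. Each range of vote counts acts as a resistor whose conductance is the number of queries in it, and the resistors are in series. A new aggregator attains the bound, is correct with probability one, and pays nothing for uncontested queries or for the number of classes. A fingerprinting argument shows that no aggregator does better.

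We also determine the cost of not knowing the histogram. It is a constant factor for monotone and valley-shaped histograms. In general it is polynomial in the number of teachers for aggregators that see only vote counts, and we identify it up to a factor $\sqrt{\log n}$.

## 1 Introduction

In PATE, teachers trained on disjoint sensitive data vote on the labels of public examples, and a student learns from the privately aggregated votes (Papernot et al., 2017). Papernot et al. (2018) scaled this approach up with the Confident-GNMax aggregator, which answers a query only if its plurality count passes a noisy threshold. Their Figure 5 shows the histogram of plurality counts together with the cost of answering a query in each bin. They choose the threshold and the noise scales by grid search.

That figure raises a question: *given the histogram, what is the least that any aggregator could pay?*

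Let $H(g)$ be the number of queries with plurality count $g$, and let $L=\ln(1/\delta)$. Suppose that queries with count at least $b$ must be answered, and those with count at most $a$ must be refused. When $H$ varies slowly, the answer is

$$\varepsilon^*\asymp\sqrt{\frac{L}{\sum_{a<g<b}1/H(g)}}. \tag{1}$$

Theorem 2 gives the form of this law that holds for every $H$. The sum in (1) is a series resistance, so the cost is set by the sparse parts of the histogram. Crowded bins can be crossed for free. Many sparse bins used together are polynomially cheaper than the best one alone, and a single threshold cannot exploit this.

Our second result concerns tuning. Papernot et al. (2018) point out that some of their parameters were chosen with the data in full view. Theorem 4 measures what such a view is worth. On monotone or valley-shaped histograms, one private aggregator matches all the tailored ones. On general histograms no count-based aggregator can, and the loss is about $(n\varepsilon^*/L^2)^{1/4}$ for $n$ teachers.

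Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the aggregator and the main theorems, Section 5 evaluates the law on examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

The guarantees of Papernot et al. (2017; 2018) are data-dependent. Redberg et al. (2023) turn them into ordinary differential privacy through propose-test-release (Dwork & Lei, 2009), which we also use. These works analyze particular mechanisms. We know of no earlier lower bound that depends on the shape of the histogram.

Sparse-vector methods pay only for queries near the threshold (Bun et al., 2017; Cohen & Lyu, 2023). For $k$ queries of which $N$ lack consensus, Bassily et al. (2018) use $O(\sqrt{NL}\log(k/\delta)/\varepsilon)$ teachers; see also Liu et al. (2021). Their algorithm is online, whereas ours takes a batch of queries. For batches, Corollary 5 gives the tight bound, which does not depend on $k$. Zhu & Wang (2022) privately locate one large gap among the counts. Our aggregator uses many partial gaps at once.

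Designing release probabilities directly is standard in partition selection (Desfontaines et al., 2022; Harrison & Manurangsi, 2026). Our $\sin^2$ curve is the classical variance-stabilizing parametrization of a coin. Dagan & Kur (2022) remove a union bound by using bounded noise. With a private test, their mechanism would give the upper bound of Corollary 5 when $N\ge L\,\mathrm{polylog}\,L$, though it makes no use of the histogram's shape.

Our lower bounds use fingerprinting (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015), with the grouping device of Steinke & Ullman (2016) for the sharp dependence on $\delta$. The new ingredient is a score adapted to an arbitrary histogram. Our benchmark is close in spirit to subset-based instance optimality (Dick et al., 2023).

## 3 Background and Overview

### 3.1 Confident Aggregation

There are $n$ teachers, $k$ queries and $m\ge2$ classes. The votes form a matrix $X\in[m]^{n\times k}$, and $h_j$ denotes the plurality count of query $j$. An *aggregator* maps $X$ to a random element of $([m]\cup\{\bot\})^k$. It is *count-based* if it sees only how many votes each class received on each query, as LNMax, GNMax and Confident-GNMax do.

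Fix integers $n/2\le a<b\le0.9n$ and let $J=\{a+1,\dots,b-1\}$. Query $j$ is *contested* if $h_j\in J$. An output is *correct* if:

- every query receives its plurality label or $\bot$;
- every query with $h_j\le a$ receives $\bot$;
- every query with $h_j\ge b$ receives its label.

An aggregator is *weakly correct* on $X$ if each uncontested query, taken separately, receives the required output with probability at least $2/3$.

For $g\in J$ let $H_X(g)=|\{j:h_j=g\}|$. Given $H:J\to\mathbb N$, write $H(I)=\sum_{g\in I}H(g)$ and define
$$\mathcal X(H)=\{X: H_X\le H\text{ pointwise}\}.$$
This class does not restrict the uncontested queries.

### 3.2 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged. An aggregator is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close whenever the inputs differ in one row. We require privacy on **all** inputs. Only correctness is restricted to $\mathcal X(H)$.

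Throughout, $n$ exceeds an absolute constant, $\delta\le n^{-2}$, and $L=\ln(1/\delta)$. The letter $C$ denotes a large absolute constant. We use the following standard facts (Dwork & Roth, 2014; McSherry & Talwar, 2007; Bun & Steinke, 2016).

- **Group privacy.** If $X$ and $X'$ differ in $s$ rows, then $\Pr_X[E]\le e^{s\varepsilon}(\Pr_{X'}[E]+s\delta)$.
- **Exponential mechanism.** Given $Q$ candidates with scores of sensitivity 1, an $\varepsilon_0$-DP algorithm finds one within $(2/\varepsilon_0)\ln(Q/\beta)$ of the best, with probability at least $1-\beta$.
- **Composition.** Privacy parameters add. Moreover, $t$ adaptive $\varepsilon_0$-DP steps are together $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$, where $\rho=t\varepsilon_0^2/2$.

### 3.3 The Resistance of a Histogram

**Definition 1.** A *window of width $w$* is a set of $w$ consecutive integers in $J$. The *resistance of $H$ at width $w$* is
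$$R_H(w)=\max\sum_i\frac1{H(I_i)},$$
where the maximum is over families of disjoint windows of width $w$, and $1/0=\infty$. The *critical width* $w^*(H)$ is the largest $w$ with $R_H(w)\ge1/L$, or $0$ if there is none.

Shrinking windows shows that $R_H$ is nonincreasing. Cutting each window into $\tau$ pieces and applying Cauchy–Schwarz gives
$$R_H(\tau w)\le R_H(w)/\tau^2. \tag{2}$$

For a probability vector $\Delta$ on disjoint windows, call $\sum_iH(I_i)\Delta_i^2$ its *energy*. The least energy is $(\sum_i1/H(I_i))^{-1}$. It is attained at $\Delta_i\propto1/H(I_i)$, or by putting all the weight on an empty window if there is one.

## 4 Optimal Aggregation Mechanisms for PATE

### 4.1 The Resistance Law

**Theorem 2.** Let $H$ be any histogram and let $w^*=w^*(H)$.

**(a)** If $w^*\ge32$, then for all $k$ and $m$ there is an $(O(L/w^*),\delta)$-DP count-based aggregator that is correct with probability one on every $X\in\mathcal X(H)$.

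**(b)** If $k\ge H(J)+CL$, then every $(\varepsilon,\delta)$-DP aggregator that is weakly correct on all of $\mathcal X(H)$ has $\varepsilon=\Omega(L/(w^*+1))$.

Thus the optimal cost is $\varepsilon^*(H)=\Theta(L/w^*(H))$. In the excluded case $w^*<32$, part (b) already forces $\varepsilon=\Omega(L)$. Part (b) covers aggregators that know $H$ and inspect individual teachers' votes.

### 4.2 The Ramp Aggregator and Its Privacy Guarantee

The probability of answering must climb from 0 to 1 as the count crosses $J$. One teacher moves each count by at most one, so queries on a flat part of this curve reveal nothing. We therefore climb a share $\Delta_i$ of the way in window $I_i$ and stay flat between windows. The two ends need separate care, because likelihood ratios blow up near probabilities 0 and 1. We stop the curve short of these values and finish with a penalty shared by all queries.

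The public parameters are disjoint windows $I_1<\dots<I_r$ of width $w\ge32$ and positive weights $\Delta_i$ summing to one. Let $c_i$ be the midpoint of $I_i$, let $u=w/8$, and let $F_i=\Delta_1+\dots+\Delta_i$ with $F_0=0$. Define indices $p,q$ and a curve $\theta:\mathbb R\to(0,1)$ as follows.

- **Case I: some $\Delta_i\ge1/4$.** Set $p=q=i$ and $\theta\equiv1/2$.
- **Case II: all $\Delta_i<1/4$.** Let $p$ be the last index with $\Delta_p\ge F_{p-1}$, and let $q$ be the first with $\Delta_q\ge1-F_q$. For $p<i<q$, *ramp $i$* is the interval $[c_i-u,c_i+u]$. Let $F$ be the continuous function that rises linearly from $F_{i-1}$ to $F_i$ on ramp $i$ and is flat off the ramps. Set $\theta=\sin^2(\pi F/2)$.

For $h\in\mathbb R^k$ let $\nu_i(h)=|\{j:|h_j-c_i|<3u\}|$. Call $h$ *light* if $\sum_i\nu_i(h)\Delta_i^2\le L$. Let $d(h)$ be the $\ell_\infty$ distance from $h$ to the set of vectors that are not light ($\infty$ if there are none). For $S\subseteq[k]$ define
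$$v(S,h)=\max\Big\{0,\ \max_{j\in S}(c_p-u-h_j),\ \max_{j\notin S}(h_j-c_q-u)\Big\},$$
$$G_h(S)=e^{-32L\,v(S,h)/u}\,\mathbf 1[v(S,h)<u].$$

> **Algorithm 1 – Ramp Aggregator.** Given the votes, with plurality counts $h$:
>
> 1. Draw $\zeta\in(0,u)$ with density proportional to $e^{-8L|\zeta-u/2|/u}$. If $d(h)\le\zeta$, return $\bot$ on every query.
> 2. Draw $S\subseteq[k]$ from $\mu_h(S)\propto G_h(S)\prod_{j\in S}\theta(h_j)\prod_{j\notin S}(1-\theta(h_j))$.
> 3. Return the plurality labels on $S$, and $\bot$ elsewhere.

Step 2 is efficient, because $\mu_h$ is a mixture of at most $k+1$ product distributions, one for each possible bound on $v$.

**Proposition 3.** Algorithm 1 is $(2176L/w,\delta^2)$-DP. It is correct with probability one whenever $\sum_iH_X(I_i)\Delta_i^2\le L$.

Theorem 2(a) follows by taking windows that attain $R_H(w^*)$ and the weights of least energy, discarding windows of weight zero.

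### 4.3 Aggregating without Knowing the Histogram

Let $\mathcal U_w$ be the union of the classes $\mathcal X(H)$ with $w^*(H)\ge w$. Each of these classes has its own aggregator of cost $O(L/w)$. We now ask for one aggregator that handles them all.

**Theorem 4.** Let $\Gamma=1+(n/(wL))^{1/4}$. Suppose that $b-a\ge n/10$ and $C\,\Gamma\sqrt{\log n}\le w\le n/1000$.

**(a)** One $(O(L/w),\delta)$-DP count-based aggregator is correct with probability at least $1-1/n$ on every $\mathcal X(H)$ for which $w^*(H)\ge w$ and $H$ is first nonincreasing and then nondecreasing. This includes monotone $H$.

**(b)** One $(O(\Gamma\sqrt{\log n}\cdot L/w),\delta)$-DP count-based aggregator is correct with probability at least $1-1/n$ on every $X\in\mathcal U_w$.

**(c)** If $k\ge Ln^8$, then every $(\varepsilon,\delta)$-DP count-based aggregator that is correct with probability at least $2/3$ on every $X\in\mathcal U_w$ has $\varepsilon=\Omega(\Gamma L/w)$.

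The fourth root comes from two opposing demands. To protect the queries inside the sparse windows, the climb must be spread over many windows. But the output reveals where the climb takes place, and reporting many sparse windows is itself expensive.

## 5 Evaluating the Law

Throughout this section $b-a\ge n/10$, and we consider costs of at most 1.

**A budget of contested queries.** Suppose we know only that at most $N\ge1$ queries are contested.

**Corollary 5.** For $k\ge N+CL$, the number of teachers necessary and sufficient for correct $(\varepsilon,\delta)$-DP aggregation is $\Theta((\sqrt{NL}+L)/\varepsilon)$, for every $m$.

*Proof.* Take $r=\lceil\sqrt{N/L}\rceil$ windows of width $\lfloor|J|/r\rfloor$ with equal weights. The energy is at most $N/r^2\le L$, so Proposition 3 applies. Conversely, spread $N$ queries evenly over $J$. Every window of width $w$ then holds at least $Nw/|J|-1$ of them, so $w^*=O(n\min\{1,\sqrt{L/N}\})$. Apply Theorem 2(b). ∎

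**Slowly varying histograms.** Let $w_0=\sqrt{LR_H(1)}$ and suppose $C\le w_0\le|J|$. If $H$ varies by at most a constant factor over distance $w_0$, then $R_H(w)=\Theta(R_H(1)/w^2)$ for $w\le w_0$. Together with (2), this gives $w^*=\Theta(w_0)$, which is formula (1).

**Margin conditions.** Fix $\beta\ge0$ and $N\ge2L$. Suppose that $\lfloor N(x/|J|)^{\beta+1}\rfloor$ contested queries have count at most $a+x$. Up to rounding, the $i$-th consecutive window of width $w$ holds $\Theta(N(w/n)^{\beta+1}i^\beta)$ queries. Summing the reciprocals shows a phase transition at $\beta=1$.

| Exponent | Order of $\varepsilon^*$ |
|---|---|
| $\beta<1$ | $\sqrt{NL}/n$ |
| $\beta=1$ | $\sqrt{NL/\log(N/L)}/n$ |
| $\beta>1$ | $L\,(N/L)^{1/(\beta+1)}/n$ |

**Many valleys.** Suppose that $r$ windows of width $w$ each hold $\lfloor rL\rfloor$ evenly spread queries, and that the rest of $J$ is arbitrarily crowded. Then $\varepsilon^*=O(L/w)$. An aggregator that confines its transition to one valley pays $\Omega(\sqrt r\,L/w)$, by Theorem 2(b) applied to that valley.

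## 6 Conclusions

The cost of confident aggregation is determined by the resistance of the vote histogram. The optimal aggregator raises its probability of answering wherever queries are scarce, in inverse proportion to their number. Finding those places privately costs a constant factor for simple shapes and a polynomial factor in general.

Our constants are large, and we claim no numerical gain at current ensemble sizes. We leave open the online version of the law, the factor $\sqrt{\log n}$ in Theorem 4, and whether Theorem 4(c) extends beyond count-based aggregators.

## References

- R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA, 2017.
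- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.
- Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
- D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs, 2022.
- T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML, 2023.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.
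- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- C. Liu, Y. Zhu, K. Chaudhuri, Y.-X. Wang. Revisiting model-agnostic private learning: faster rates and active learning. JMLR, 2021.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.
- N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar, Ú. Erlingsson. Scalable private learning with PATE. ICLR, 2018.
- R. Redberg, Y. Zhu, Y.-X. Wang. Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. arXiv:2301.00301, 2023.
- T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- G. Tardos. Optimal probabilistic fingerprint codes. JACM, 2008.
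- Y. Zhu, Y.-X. Wang. Adaptive private-k-selection with adaptive k and application to multi-label PATE. AISTATS, 2022.

## A Appendix: Privacy Analysis

This appendix proves Proposition 3. Note that $u\ge4$, and let $\varphi=\ln(\theta/(1-\theta))$.

**Lemma 6.** In Case II we have $p<q-1$, and the following hold.

1. To the left of all ramps, $\theta\le\min\{1/2,10\Delta_p^2\}$. To their right, $1-\theta\le\min\{1/2,10\Delta_q^2\}$.
2. On ramp $i$, $0\le\varphi'\le2/u$ and $\theta(1-\theta)\varphi'^2=\pi^2\Delta_i^2/(4u^2)$.

*Proof.* The definitions give $F_p\le2\Delta_p<1/2$ and $1-F_{q-1}\le2\Delta_q<1/2$. Hence $p<q-1$, and the first claim follows from $\sin x\le x$.

For $p<i<q$ we have $\Delta_i<F_{i-1}$ and $\Delta_i<1-F_i$. On ramp $i$, therefore, $\sin(\pi F)\ge2\min\{F,1-F\}\ge2\Delta_i$. The second claim follows from the identities $\varphi'=\pi\Delta_i/(u\sin\pi F)$ and $\theta(1-\theta)=\frac14\sin^2\pi F$. ∎

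**Lemma 7.** If $h$ is light and $\|h-h'\|_\infty\le1$, then $\mu_h$ and $\mu_{h'}$ are $(264L/u,4\delta^4)$-close.

*Proof.* Call $j$ *free* if $c_p-3u<h_j<c_q+3u$. Under both distributions, the constraint $v<u$ forces the other coordinates out of $S$ on the left and into $S$ on the right. Let $P$ be the product measure that fixes those coordinates in this way and includes each free $j$ with probability $\theta(h_j)$. Define $P'$ in the same way with $\theta(h'_j)$. Then
$$\mu_h=G_hP/\Xi,\qquad\mu_{h'}=G_{h'}P'/\Xi'$$
for normalizing constants $\Xi,\Xi'$.

*Step 1: $\Xi,\Xi'\ge e^{-20L}$.* We have $\Xi'\ge P'[v(S,h')=0]$. This event requires only that free queries with $h'_j<c_p-u$ be excluded, and that free queries with $h'_j>c_q+u$ be included. There are at most $\nu_p(h)$ of the first kind and $\nu_q(h)$ of the second.

In Case II, Lemma 6 and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$ give
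$$\Xi'\ge\exp\big(-20\nu_p(h)\Delta_p^2-20\nu_q(h)\Delta_q^2\big)\ge e^{-20L}.$$
In Case I there are $\nu_p(h)\le16L$ free queries, so $\Xi'\ge2^{-16L}$. The same argument applies to $\Xi$.

*Step 2: the product measures are close.* In Case I, $P=P'$. In Case II, let $\lambda=u/4\ge1$ and $A(x)=\ln(1+e^x)$. For a free query $j$ put $x=\varphi(h_j)$ and $D=x-\varphi(h'_j)$. Its contribution to $\ln\mathbb E_P(P/P')^\lambda$ is
$$A(x+\lambda D)-A(x)+\lambda\big(A(x-D)-A(x)\big)\le\lambda^2D^2\max A'',$$
by Taylor's theorem, with the maximum taken between $x-D$ and $x+\lambda D$. This interval has length $(\lambda+1)|D|\le1$, by Lemma 6.

If $D\ne0$, the segment from $h_j$ to $h'_j$ meets exactly one ramp $i$, and $j$ is counted by $\nu_i(h)$. Choose $g$ on that part of the segment to maximize $\varphi'$, using one-sided derivatives at the ends of the ramp. Then $|D|\le\varphi'(g)$, and $\varphi(g)$ lies in the interval above. Since $\ln A''$ is 1-Lipschitz and $A''(\varphi)=\theta(1-\theta)$, the contribution is at most
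$$e\lambda^2\,\theta(g)(1-\theta(g))\,\varphi'(g)^2=e\pi^2\Delta_i^2/64\le\Delta_i^2.$$
Summing over $j$ and using lightness gives $\mathbb E_P(P/P')^\lambda\le e^L$. By Markov's inequality,
$$P\big[\ln(P/P')>100L/u\big]\le e^{-24L}.$$
The same calculation applies with $P$ and $P'$ exchanged.

*Step 3: combining the bounds.* The function $v(S,\cdot)$ is 1-Lipschitz in $\ell_\infty$. Treating the cases $v(S,h')<u$ and $v(S,h')\ge u$ separately, we obtain
$$G_h\le e^{32L/u}G_{h'}+e^{-32L(u-1)/u}\le e^{32L/u}G_{h'}+e^{-24L}.$$
Let $\eta=132L/u$. Since $G_h\le1$, Step 2 shows that every event $E$ satisfies
$$\Xi\,\mu_h(E)\le e^\eta\,\Xi'\mu_{h'}(E)+2e^{-24L},$$
and the symmetric inequality also holds.

Let $\kappa=2e^{-4L}$. The symmetric inequality for the sure event, with Step 1, gives $(1-\kappa)\Xi'\le e^\eta\Xi$. Hence $(1-\kappa)\mu_h(E)\le e^{2\eta}\mu_{h'}(E)+\kappa$, and so $\mu_h(E)\le e^{2\eta}\mu_{h'}(E)+2\kappa$. The reverse bound is proved in the same way. ∎

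**Proof of Proposition 3.**

*Correctness.* Every $S$ in the support of $\mu_h$ has $v<u$. Its members therefore have $h_j>c_p-2u>a$, and its non-members have $h_j<c_q+2u<b$.

Suppose the energy of $H_X$ is at most $L$. If $\|h''-h\|_\infty\le u$ and $|h''_j-c_i|<3u$, then $|h_j-c_i|<w/2$, so $h_j\in I_i$. Thus every such $h''$ is light. Hence $d(h)\ge u$, and the test always passes.

*Privacy.* Let $X,X'$ be neighbors with counts $h,h'$, so that $\|h-h'\|_\infty\le1$. If neither vector is light, both runs abstain on every query.

Otherwise Lemma 7 applies. The function $d$ is 1-Lipschitz, the log-density of $\zeta$ is $(8L/u)$-Lipschitz on $(0,u)$, and
$$\Pr[\zeta\le1]=\Pr[\zeta\ge u-1]\le\tfrac12e^{-(8L/u)(u/2-1)}\le\delta^2/2.$$
The outcomes of the test are therefore $(8L/u,\delta^2/2)$-close. By composition, the sets of answered queries are $(272L/u,\delta^2)$-close.

Finally, a query that can be answered under both $X$ and $X'$ has the same label under both, since two different labels would require $2a+1>n$ votes in $X'$. The two labelings thus agree on every set in both supports, so attaching labels preserves closeness. ∎

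## B Appendix: The Lower Bound

This appendix proves Theorem 2(b), using only classes 1 and 2. Let $w=\tau(w^*+1)$ for a large absolute integer $\tau$. By (2), $R_H(w)<1/(\tau^2L)$. We show that $\varepsilon=\Omega(L/w)$.

Suppose first that $w>n/100$. Make every query unanimous, with an independent uniform label. The aggregator gets at least $0.6k$ labels right with probability at least $1/6$. Run on a fixed matrix instead, it would match that many with probability at most $e^{-k/50}\le\delta$. Group privacy gives $1/6\le e^{n\varepsilon}(n+1)\delta$, so $\varepsilon\ge L/(4n)=\Omega(L/w)$.

From now on $w\le n/100$.

### B.1 A Random Vote Matrix

Form $T=\lfloor n/w\rfloor-1$ groups of $w$ teachers, each voting as a bloc. Set aside $w$ auxiliary teachers, and let any remaining teachers vote for class 2. A query has *level* $\ell$ if exactly $\ell$ groups vote for class 1. The auxiliary teachers can then give class 1 any count in $W_\ell=\{\ell w,\dots,\ell w+w-1\}$.

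We use the levels from $\ell_0=\lfloor a/w\rfloor$ to $\ell_1=\lceil b/w\rceil$. For all of them, $p_\ell=\ell/T$ lies in $[1/20,19/20]$.

Call $\ell$ *interior* if $W_\ell\subseteq J$, and in that case put $M_\ell=\lfloor H(W_\ell)/2\rfloor$. At most three levels are not interior, and for these put $M_\ell=\lceil\tau^2L\rceil$. For $\tau$ large enough,
$$\rho:=\sum_\ell\frac1{M_\ell}\le3R_H(w)+\frac3{\tau^2L}\le\frac1{10240L}.$$

Draw $k'=\sum_\ell M_\ell\le k$ queries independently. Each has level $\ell$ with probability $M_\ell/k'$, and then a uniformly random set of $\ell$ groups votes for class 1. The other $k-k'$ queries are fixed and unanimous.

Let $K_\ell$ be the number of queries at level $\ell$. Its mean is $M_\ell$ and its variance is at most $M_\ell$. By Chebyshev's inequality, the event $\mathcal G=\{K_\ell\le2M_\ell\text{ for all }\ell\}$ has probability at least $1-\rho$.

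The auxiliary teachers set the count to $a$ at level $\ell_0$, and to at least $b$ at the other non-interior levels. On $\mathcal G$ they distribute the interior queries within their windows so that $X\in\mathcal X(H)$. Off $\mathcal G$ they place them arbitrarily.

### B.2 The Score

Let $y_j\in\{0,1\}$ indicate that query $j$ is answered. For a group $i$ and a random query $j$ of level $\ell$, define
$$\psi_{ij}=\begin{cases}\dfrac1{p_\ell M_\ell}&\text{if $i$ votes for class 1 and }\ell>\ell_0,\\[2mm]-\dfrac1{(1-p_\ell)M_\ell}&\text{if $i$ votes for class 2 and }\ell<\ell_1,\\[2mm]0&\text{otherwise.}\end{cases}$$
The score of group $i$ is $Y_i=\sum_{j\le k'}y_j\psi_{ij}$.

**Lemma 8.** Some group $i$ has $\mathbb EY_i\ge1/4$.

*Proof.* For a query of level $\ell$, the average of $\psi_{ij}$ over the groups is $(\mathbf 1[\ell>\ell_0]-\mathbf 1[\ell<\ell_1])/M_\ell$. All intermediate levels therefore drop out:
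$$\frac1T\sum_iY_i=\frac1{M_{\ell_1}}\sum_{j\text{ at level }\ell_1}y_j-\frac1{M_{\ell_0}}\sum_{j\text{ at level }\ell_0}y_j.$$
By Cauchy–Schwarz, $\mathbb E[(K_\ell/M_\ell)\mathbf 1_{\mathcal G^c}]\le\sqrt{2\rho}$. Weak correctness on $\mathcal G$ shows that the expectation of the display is at least $1/3-2\sqrt{2\rho}\ge1/4$. ∎

Fix such a group $i$. Obtain $X'$ from $X$ by overwriting the votes of group $i$ and of the auxiliary teachers with class 2. Let $y'$ come from running the aggregator on $X'$, and let $Y'=\sum_jy'_j\psi_{ij}$, with $\psi$ still computed from $X$.

**Lemma 9.** $\Pr[Y'>1/8]\le\delta$.

*Proof.* Condition on the votes $\mathcal V$ of the other groups. These determine $X'$. The votes of group $i$ are then independent across queries and independent of $y'$.

Suppose that exactly $e$ of the other groups vote for class 1 on query $j$. If $e\notin[\ell_0,\ell_1-1]$, then $\psi_{ij}=0$. Otherwise, the conditional odds of class 1 against class 2 for group $i$ are
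$$\frac{M_{e+1}/\binom T{e+1}}{M_e/\binom Te}=\frac{p_{e+1}M_{e+1}}{(1-p_e)M_e}.$$
Hence $\mathbb E[\psi_{ij}\mid\mathcal V]=0$. We also have $|\psi_{ij}|\le20\rho$ and
$$k'\,\mathbb E\psi_{ij}^2\le\sum_\ell\Big(\frac1{p_\ell M_\ell}+\frac1{(1-p_\ell)M_\ell}\Big)\le40\rho.$$

Take $\lambda=1/(640\rho)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then the independence of the queries,
$$\mathbb Ee^{\lambda Y'}\le\mathbb E\prod_j\big(1+\lambda^2\,\mathbb E[\psi_{ij}^2\mid\mathcal V]\big)\le e^{40\lambda^2\rho}.$$
Markov's inequality gives $\Pr[Y'>1/8]\le e^{-1/(10240\rho)}\le\delta$. ∎

### B.3 Conclusion of the Proof

The matrices $X$ and $X'$ differ in at most $2w$ rows. Applying group privacy to each realization of $X$ and averaging, we get $\Pr[Y_i>1/8]\le3w\delta e^{2w\varepsilon}$. Moreover,
$$Y_i\le20\sum_\ell\frac{K_\ell}{M_\ell}\le40T+20\sum_\ell\Big(\frac{K_\ell}{M_\ell}-1\Big)^2,$$
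and the last term has mean at most $20\rho$. Consequently
$$\tfrac14\le\mathbb EY_i\le\tfrac18+120\,n\delta e^{2w\varepsilon}+20\rho.$$
Since $n\delta\le e^{-L/2}$ and $L$ exceeds an absolute constant, $\varepsilon\ge L/(8w)$. ∎

## C Appendix: Tuning without the Histogram

### C.1 Upper Bounds

Cut $J$ into consecutive *cells* of width $w_1=\lfloor w/2\rfloor$, with midpoints $c_i$, and discard any remainder. There are at most $B=n/w$ cells. Every window of width $w$ contains a cell, so $w^*(H)\ge w$ implies
$$\sum_{\text{cells }I}1/H(I)\ge1/L. \tag{3}$$

For a probability vector $\Delta$ on the cells and a budget $E$, define
$$\sigma(\Delta,E)=\max\Big\{x\in[0,w_1/2]:\ \sum_i\Delta_i^2\,|\{j:|h_j-c_i|<x\}|\le E\Big\}.$$
This score has sensitivity 1. It equals $w_1/2$ if $\Delta$ has energy at most $E$ under $H_X$.

It suffices to select privately a vector $\Delta$ with $\sigma(\Delta,K^2L)\ge w_1/4$, for some $1\le K=O(\Gamma\sqrt{\log n})$. Given such a vector, place $\lceil K\rceil$ disjoint windows of width $\Theta(w/K)$ at distance less than $w_1/4$ from each $c_i$, each with weight $\Delta_i/\lceil K\rceil$. Their width is at least 32 by the assumption on $w$, and their energy is at most $L$. Algorithm 1 is then correct at cost $O(KL/w)$. Its privacy does not depend on the selection having succeeded.

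**Proof of Theorem 4(a).** Split the cells into three runs: those to the left of a minimum of $H$, the cell containing it, and those to its right. Cell counts are monotone along each run. By (3), some run has resistance at least $1/(3L)$. Number its $r$ cells from the sparse end. Its optimal weights $\Delta^*$ can be taken nonincreasing, and they have energy at most $3L$.

Let $G_0=\{1\}$, and let $G_\ell=\{2^{\ell-1}+1,\dots,2^\ell\}$ for $2\le2^\ell\le r$. Put $q_\ell=|G_\ell|\Delta^*_{2^\ell}$. Monotonicity gives $1/2\le\sum_\ell q_\ell\le1$. Let $\Lambda=\lceil\log_2n\rceil+1$, and round each $q_\ell$ down to a multiple of $1/(4\Lambda)$. The rounded values sum to at least $1/4$. Spread each one evenly over $G_\ell$ and normalize.

The resulting vector satisfies $\Delta\le4\Delta^*$, so its energy is at most $48L$. It is specified by a starting cell, a direction and the rounded values, so it belongs to a fixed family of size at most $2n\cdot2^{5\Lambda}=n^{O(1)}$. Take $K=7$. With probability at least $1-1/n$, the exponential mechanism finds a member of this family with score at least $w_1/4$, at cost $O(\log n/w)=O(L/w)$. ∎

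**Proof of Theorem 4(b).** Let
$$K^2=4\big(1+\sqrt{B/L}\big)\ln n,\qquad E=K^2L,\qquad t_{\max}=\lceil2B/K^2\rceil.$$
For some $t\le t_{\max}$, there are $t$ cells that each hold at most $tE$ queries. Otherwise, sorting the cells by their counts would give
$$\sum_{\text{cells }I}\frac1{H_X(I)}<\frac{1+\ln B+B/t_{\max}}{E}\le\frac1L,$$
contradicting (3).

Let $e_i$ be the point mass on cell $i$. Score each $t\le t_{\max}$, up to the number of cells, by the $t$-th largest value of $\sigma(e_i,tE)$. Select $t$ with the exponential mechanism. Then select $t$ distinct cells, one at a time, using the scores $\sigma(e_i,tE)$.

With $\varepsilon_0=O(\log n/w)$ per step, every step loses at most $w_1/8$, except with total probability $1/n$. All selected cells then have score at least $w_1/4$. The uniform vector $\Delta$ on them therefore has $\sigma(\Delta,E)\ge w_1/4$.

By composition with $\delta'=\delta/2$, the selection costs $O(\varepsilon_0\sqrt{t_{\max}L}+t_{\max}\varepsilon_0^2)$. Our choice of $K$ gives $t_{\max}\ln^2n=O(K^2L)$. Since also $K\le w$, this cost is $O(KL/w)$. ∎

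### C.2 Lower Bound

We prove Theorem 4(c). Let $Z=2\lfloor(n/(wL))^{1/4}/40\rfloor$.

If $Z=0$, then $\Gamma=O(1)$. Take $H$ to be zero on one window of width $w$ and $\lceil2nL\rceil$ elsewhere. Then $w^*(H)=w$, and Theorem 2(b) gives the claim.

Now let $Z\ge2$ and $s=\lceil3w/Z\rceil$, so that $3w\le sZ\le4w$. We assume $s\varepsilon\le L/4$ and derive a contradiction. This will prove $\varepsilon\ge LZ/(16w)=\Omega(\Gamma L/w)$.

**Preliminaries.** We use two classes, with class-1 counts in $[a,n-1]$. Two count vectors at $\ell_\infty$ distance 1 are realized by neighboring matrices, in which one teacher accounts for all the differences. By group privacy, an event of probability at most $\delta$ on one count vector has probability at most $\delta'=2s\delta^{3/4}$ on any count vector within distance $s$.

Permute the queries uniformly at random before running the aggregator, and undo the permutation afterwards. This preserves privacy and correctness on $\mathcal U_w$. A *block* is a set of queries with a common count, and $\bar y(U)$ is the fraction of block $U$ that is answered.

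**Lemma 10.** Let $(U_e,V_e)$ be pairs of blocks, all disjoint, with the two counts in each pair differing by at most $s$. Let the real weights $\omega_e$ depend only on outputs outside these blocks. Then, with probability at least $1-2\delta'$,
$$\Big|\sum_e\omega_e\big(\bar y(V_e)-\bar y(U_e)\big)\Big|\le\Big(2L\sum_e\frac{\omega_e^2}{\min\{|U_e|,|V_e|\}}\Big)^{1/2}.$$

*Proof.* Equalize the two counts in each pair, which moves the input by at most $s$. On the new input, condition on the outputs outside the blocks and on the number of answered queries in each $U_e\cup V_e$. By symmetry, the answered queries form independent uniform subsets of these unions.

If $|U_e|\le|V_e|$, the difference $\bar y(V_e)-\bar y(U_e)$ is a multiple of $\bar y(U_e)-\bar y(U_e\cup V_e)$, with coefficient at most 2 in absolute value. By Hoeffding's (1963) bound for sampling without replacement, its moment generating function is at most $\exp(\lambda^2/(2|U_e|))$. The other case is symmetric. Each tail in the statement thus has probability at most $\delta$ on the new input, and at most $\delta'$ on the original one. ∎

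**The instance.** Redefine $B=\lceil(b-a)/(sZ)\rceil\ge n/(40w)$, and let $g_i=a+isZ$ for $0\le i\le B$. Then $b\le g_B\le n-1$. *Large* blocks have size $M=\lceil Ln^6\rceil$. *Small* blocks have size $M'=\lfloor BL/(4Z)\rfloor\ge BL/(8Z)$.

Draw $z_1,\dots,z_B$ independently and uniformly from $\{0,\dots,Z\}$, and create the following disjoint blocks.

- For $0\le i\le B$, a large *reference* block $Q_i$ at count $g_i$.
- For $1\le i\le B$, a *ladder* of blocks at counts $g_{i-1}+sx$, for $0\le x\le Z$. Its two end blocks are large and the others are small.
- For $1\le i\le B$, a *curtain* of large blocks at counts $g_{i-1}+s\min\{x,Z-z_i\}$, for $0\le x\le Z$.

This uses $O(nM)\le k$ queries. The rest have count $n-1$. Changing each $z_i$ by at most one changes the count vector by at most $s$.

If $i<B$ and $z_i\ge Z/2$, the open interval $(g_i-sz_i,g_i)$ contains a window of width $w$ that holds at most $ZM'$ queries. With probability at least $0.99$ there are at least $B/4$ such indices, and then the input lies in $\mathcal U_w$.

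Let $D_i=\bar y(Q_i)-\bar y(Q_{i-1})$. By correctness, with probability at least $0.66$,
$$\sum_iD_i=1. \tag{4}$$

We now apply $O(BZ)=O(n/s)$ tests. Their total failure probability is $O(n\delta^{3/4})=O(n^{-1/2})$, so with positive probability they all hold together with (4).

**Large blocks agree.** Let $\beta=\sqrt{2L/M}\le2n^{-3}$. Apply Lemma 10 separately to each of these pairs:

- consecutive blocks of a curtain;
- an end block of a ladder or curtain, and the reference block with the same count, if there is one.

In each pair the values of $\bar y$ differ by at most $\beta$. Hence the rise of $\bar y$ along ladder $i$ is within $2\beta$ of $D_i$. When $z_i=0$, the curtain reaches from $g_{i-1}$ to $g_i$, so
$$|D_i|\le(Z+2)\beta\quad\text{whenever }z_i=0. \tag{5}$$

**The climb is spread out.** Give every step of ladder $i$ the weight $D_i$, which depends only on reference blocks. Apply Lemma 10 once to the even steps of all ladders and once to the odd steps. Adding the two bounds gives
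$$\|D\|_2^2\le2\|D\|_2\sqrt{LZ/M'}+2\beta\sqrt B\,\|D\|_2.$$
Therefore
$$\|D\|_2\le6Z/\sqrt B. \tag{6}$$

**A spread-out climb cannot avoid the closed curtains.** Fix a parity $\pi\in\{0,1\}$, and consider the disjoint pairs $\{e,e+1\}$ with $0\le e<Z$ and $e\equiv\pi\pmod 2$. On each such pair set $\chi_\pi(e+1)=Z-e$ and $\chi_\pi(e)=-(Z-e)$. Set $\chi_\pi=0$ elsewhere.

Obtain $z^\circ$ from $z$ by rounding each entry down within its pair, if it lies in one. Given $z^\circ$, the variables $\chi_\pi(z_i)$ are independent, symmetric and bounded by $Z$. They are also independent of a run of the aggregator on the input built from $z^\circ$, which is within distance $s$ of the true input. Hoeffding's inequality and group privacy show that, except with probability $\delta'$,
$$\sum_iD_i\chi_\pi(z_i)\le Z\sqrt{2L}\,\|D\|_2.$$

The function $\chi_0+\chi_1$ equals $-Z$ at $0$ and equals $1$ on $\{1,\dots,Z\}$. Adding the bounds for the two parities and using (4), (5) and (6), we obtain
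$$\frac12\le1-(Z+1)\sum_{i:\,z_i=0}D_i\le2Z\sqrt{2L}\,\|D\|_2\le17Z^2\sqrt{L/B}.$$
But $Z^2\le\sqrt{n/(wL)}/400$ and $B\ge n/(40w)$, so the right side is at most $17\sqrt{40}/400<1/2$. This contradiction completes the proof. ∎
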